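\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tfor}{T_{\rightarrow}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Time reversal and the fragility of exponential quantum speedups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose each phase of a Boolean oracle is miscalibrated by a fixed, unknown angle of size at most $\Delta$. Any query algorithm can be repaired with logarithmic overhead if the oracle can be run backwards. We show that without time reversal, an arbitrarily small constant $\Delta$ destroys two of the best-known exponential speedups, even given noiseless control and arbitrarily short evolutions. For worst-case angles, and oracles that return names one bit at a time, traversing welded trees of depth $n$ takes evolution time $2^{\Omega(\Delta n)}$, and discrete logarithm in a black-box group of prime order $p$ takes time $p^{\Omega(\Delta)}$. Both bounds follow from a general classical simulation of forward-only algorithms on structures with long random names. We also prove a composition theorem. It shows that composing any $N$-bit partial function with a parity of $O(\log(N)/\Delta)$ bits removes all quantum speedup in this model, and that the polynomial speedup for NAND trees disappears. Finally, we determine the worst-case cost of protecting a $Q$-query algorithm without time reversal: for small $\Delta$ and large $\Delta Q$ it is $Qe^{\Theta(\Delta Q)}$. The cost drops to $O(Q+\Delta Q^2)$ if only the marked inputs are miscalibrated. Our lower bounds treat a static error as a clock that a forward-only algorithm can advance but never rewind.
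\end{abstract}

\section{Introduction}

Quantum query algorithms depend on uncomputation. To run a subroutine in superposition, an algorithm calls the oracle, uses the answers, and then calls the inverse oracle to erase its intermediate steps. For the standard Boolean oracle this requires no additional resource, because the oracle is its own inverse. However, that identity holds only for a perfectly calibrated device. If the oracle is a physical process whose phases are slightly wrong, a second application doubles the error, and undoing the first application means reversing the process in time.

Recent work has started to quantify what is lost when such a reversal is unavailable. Tang and Wright~\cite{TW25} proved that generic amplitude amplification and estimation need inverse queries. Allen, Caro, Chen, Gur, and Lowe~\cite{ACCGL26}, and independently Escudero Guti\'errez, Lee, and Zur~\cite{ELZ26}, obtained quadratic separations in continuous time, where the algorithm may interrupt the unknown evolution as often as it likes. The first of these two papers also connected time reversal to robustness. It showed that searching $d$ items takes $\Omega(d\Delta)$ forward queries if the phases of the marked items are fixed but known only to within $\Delta$, while $\widetilde O(\sqrt d)$ queries suffice with inverses. Its authors asked about the robustness of other quantum algorithms to such errors.

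One might expect exponential speedups to be safe. The error is the same on every call, each input bit can still be read with high confidence, and the known loss is only quadratic. This leads to our main question: \emph{Can a small, fixed miscalibration of the oracle destroy an exponential speedup when time cannot be reversed?}

In this work, we show that it can, and that this happens to the quantum walk on welded trees~\cite{CCDFGS03} and to Shor's algorithm in black-box groups~\cite{Shor97}. No other forward-only algorithm restores these speedups. Our proofs give classical simulations, so classical query lower bounds transfer directly to the quantum setting.

\subsection{Main results}

We work with the following model of a miscalibrated oracle.

\begin{problem}[Computing with coherent errors]\label{prob:errors}
Let $0<\Delta\le 1/100$. For an unknown input $f\colon[d]\to\{0,1\}$ and unknown angles $\theta\in[-\Delta,\Delta]^d$, we are given black-box access to time evolution under
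\begin{align}\label{eq:ham}
 H_f^\theta=\sum_{x=1}^d\big(\pi f(x)+\theta_x\big)\ket{x}\bra{x}.
\end{align}
The goal is to solve a prescribed problem about $f$ with probability at least $2/3$, for every allowed $f$ and every $\theta$.
\end{problem}

Evolving for unit time gives a unitary within distance $\Delta$ of the ideal oracle $O_f\colon\ket{x}\mapsto(-1)^{f(x)}\ket{x}$. We write $\Tfor$ for the least total evolution time needed without time reversal. Controlled evolution is allowed, and all of the algorithm's own operations are noiseless and free. We call the errors \emph{one-sided} if $\theta_x=0$ whenever $f(x)=0$; this is the case studied in~\cite{ACCGL26}. Unless stated otherwise, errors are two-sided as in Problem~\ref{prob:errors}.

\paragraph{Black-box graphs and groups.}
Our first result covers problems in which the elements of an unknown structure can be handled only through meaningless names.

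\begin{definition}[Black-box structure]\label{def:structure}
A \emph{structure} is a finite set $\cU$ with operations $\varphi_1,\dots,\varphi_w\colon\cU^r\to\cU$ and $s$ \emph{given} elements. A \emph{naming} is an injection $\nu\colon\cU\to\{0,1\}^\ell$. The names of the given elements are fixed and known to the algorithm, and a \emph{random naming} is uniform subject to them. The input $f$ is indexed by tuples $x=(o,a_1,\dots,a_r,i)$ with $o\in[w]$, $a_1,\dots,a_r\in\{0,1\}^\ell$, and $i\in[\ell]$. If $a_e=\nu(u_e)$ for all $e\in[r]$, then $x$ is \emph{valid}, its \emph{answer} is $\varphi_o(u_1,\dots,u_r)$, and $f(x)$ is the $i$th bit of the name of the answer. Otherwise $f(x)=0$.
\end{definition}

\begin{theorem}[Classical simulation]\label{thm:structure}
For every $r\ge1$ there are constants $c\in(0,1]$ and $C>0$ such that the following holds whenever $\Delta\ell\ge C$. For every quantum algorithm without time reversal that has total evolution time $T\le e^{c\Delta\ell}$, there is a classical randomized algorithm that evaluates at most
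\begin{align}
 w\,(s+CT/\ell)^r
\end{align}
operations, always on names it has already seen, and has the following guarantee. For each structure with $|\cU|\le2^{3\ell/5}$, one can assign to every naming a distribution over errors $\theta\in[-\Delta,\Delta]^d$ so that the total variation distance between the outputs of the two algorithms, averaged over a random naming, is at most $e^{-c\Delta\ell}$.
\end{theorem}

Thus, for fixed $\Delta$, a forward-only algorithm that runs in polynomial time on such a structure and tolerates all errors can be replaced by polynomially many classical queries. For bounded-degree graphs we have $r=1$, and the simulation reads only $O(s\ell+T)$ bits.

\begin{corollary}\label{cor:examples}
Under the errors of Problem~\ref{prob:errors}, the following hold once $\Delta n$, respectively $\Delta\log p$, exceeds an absolute constant.
\begin{enumerate}
\item Finding the exit of a welded tree graph of depth $n$ with $2n$-bit names requires $\Tfor\ge2^{\Omega(\Delta n)}$.
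\item Discrete logarithm in a black-box group of prime order $p$ with $2\lceil\log_2p\rceil$-bit names requires $\Tfor\ge p^{\Omega(\Delta)}$.
\end{enumerate}
With time reversal, evolution times $\mathrm{poly}(n)$ and $\mathrm{poly}(\log p)$ suffice.
\end{corollary}

\paragraph{Composed functions.}
Our second result needs no random names. It says that a sufficiently hard subroutine can only be used classically. For partial Boolean functions $F$ and $G$, let $F\circ G$ denote $F$ applied to the values of $G$ on disjoint blocks of bits. Let $\mathrm R(F)$ be the bounded-error randomized query complexity of $F$. The \emph{threshold degree} of $G$ is the least degree of a real polynomial that is positive on $G^{-1}(1)$ and negative on $G^{-1}(0)$. Parity on $m$ bits has threshold degree $m$.

\begin{theorem}[Composition]\label{thm:composition}
There is an absolute constant $C$ with the following property. Let $F$ be a partial Boolean function on $N$ bits, and let $G$ have threshold degree $m\ge(C/\Delta)\log(2N)$. Then
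\begin{align}
 \Tfor(F\circ G)=\Omega\big(m\cdot\mathrm R(F)\big).
\end{align}
If $G$ is parity on $m\ge(C/\Delta^2)\log(2N)$ bits, the same bound holds when the angles $\theta_x$ are instead independent centered Gaussians of standard deviation $\Delta$, and the success probability is averaged over them.
\end{theorem}

When $G$ is parity, $m\cdot\mathrm R(F)$ classical queries suffice, so no quantum speedup remains. The theorem also applies to recursively defined functions, whose bottom levels can play the role of $G$. An example is the NAND tree, whose speedup was discovered in the continuous-time model~\cite{FGG08}. Its classical complexity on $N$ leaves is $\Theta(N^\alpha)$, where $\alpha=\log_2\frac{1+\sqrt{33}}{4}\approx0.754$~\cite{SW86,Santha95}.

\begin{corollary}\label{cor:nand}
For fixed $\Delta$, evaluating the balanced binary NAND tree on $N$ leaves under the errors of Problem~\ref{prob:errors} requires $\Tfor=\Omega(N^\alpha/\log N)$. With time reversal, time $O(\sqrt N\log N)$ suffices.
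\end{corollary}

\paragraph{The cost of robustness.}
Finally, we determine how much it costs, in the worst case, to protect an arbitrary algorithm.

\begin{theorem}\label{thm:cost}
Let $0<\Delta\le1/100$, and consider an algorithm that makes $Q$ queries to the ideal oracle $O_f$. Its output distribution can be reproduced to total variation distance $1/100$, for every $f$ and all errors of size at most $\Delta$, using the following numbers of unit-time queries:
\begin{enumerate}
\item[(a)] $O(Q\log(2Q))$ with time reversal;
\item[(b)] $O(Q+\Delta Q^2)$ without time reversal, if the errors are one-sided;
\item[(c)] $O(Q)\cdot e^{O(\Delta Q)}$ without time reversal, for two-sided errors.
\end{enumerate}
Conversely, whenever $\Delta Q$ exceeds an absolute constant, there is a partial Boolean function of quantum query complexity $O(Q)$ with $\Tfor\ge Qe^{\Omega(\Delta Q)}$ under two-sided errors.
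\end{theorem}

Part (a) is standard and is included for comparison. For fixed $\Delta$, the search lower bound of~\cite{ACCGL26} shows that the quadratic dependence in (b) is necessary. Part (b) shows in turn that search is a worst case for their error model. Once both phases of the oracle are uncertain, the cost becomes exponential, and there is no positive error threshold below which it is polynomial. In particular, time reversal gives an exponential advantage in continuous time even for diagonal Hamiltonians of constant norm.

\subsection{Proof overview}

\paragraph{Errors as clocks.}
We divide the query indices into groups and give all indices in group $j$ the same random error $\bm\omega_j$. Purify this randomness, and let $y_j$ be the Fourier conjugate of $\bm\omega_j$. A query of duration $t$ to group $j$ translates $y_j$ by $t$, so $y_j$ is a clock that measures the time spent in that group. The initial clock state can be confined to an interval of length $L$, at the price of a probability $e^{-\Omega(\Delta L)}$ that $|\bm\omega_j|>\Delta$. A small error therefore gives a coarse clock, but its resolution does not degrade during the computation.

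\paragraph{Classical trajectories.}
The distribution of the clock readings is reproduced exactly by a Markov chain that advances at most one clock per query. Without time reversal, the chain is monotone and its total displacement is at most $T$. Call a clock \emph{heavy} once it reads at least $\tau\ge2L$. Then at most $2T/\tau$ clocks ever become heavy. The classical simulator follows the chain and reads only the part of the input associated with heavy clocks.

\paragraph{Light clocks force low degree.}
It remains to show that this part of the input determines the transition probabilities. We prove that the component of the state in which clock $j$ is not heavy is exponentially close to a polynomial of degree $O(\tau)$ in the bits of group $j$. For a composed function, the groups are the blocks, and low-degree polynomials cannot distinguish the two values of $G$. For a black-box structure, we group the queries by their \emph{answer}. A low-degree polynomial cannot produce a long random name, so an element cannot be used as an argument until its own clock is heavy.

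\subsection{Discussion}

\paragraph{Comparison with separations for inverse queries.}
Exponential advantages from inverses are known for discrete oracles, such as in-place permutations~\cite{FK18} and, for algorithms without quantum memory, random unitaries~\cite{CSM23}. The closest such result is due to Elbassioni, Gajjala, and Ray~\cite{EGR26}. They show that Simon's problem becomes as hard as it is classically when a forward-only oracle appends long random garbage to each answer. In these works, the oracle can be applied only a whole number of times and is far from its own inverse. Our oracle is within $\Delta$ of the standard self-inverse one and can be applied for any duration. The continuous-time separations in~\cite{ACCGL26,ELZ26} are quadratic.

\paragraph{Comparison with other models of noise.}
Faulty or dephased oracles remove the speedup for search~\cite{RS08,Ros23}, and these bounds extend to fractional block sensitivity~\cite{ARS26}. They exhibit at most a quadratic overhead. Indeed, polynomial overhead always suffices for an oracle that is sometimes skipped~\cite{LMP24}. For weak independent noise on each qubit after the oracle, Shen and Choi~\cite{SC26} prove a threshold theorem under which speedups for search and NAND trees survive. Our results exclude such a theorem for static phase errors. Exponential lower bounds are known when the computer itself is noisy~\cite{CCHL23} or has bounded quantum depth, including for welded trees~\cite{CM20} and discrete logarithm~\cite{HYY24}. We place no such restriction on the computer.

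\paragraph{Origins of the method.}
Purifying a random oracle is the starting point of the compressed oracle method~\cite{Zhandry19}. The authors of~\cite{ACCGL26} observe that fractional queries destroy the orthogonality on which that method relies, and they use a Fourier transform in the time spent in a subspace instead. Our clocks record the same quantity. We need no orthogonality between clock states, only their bounded support. Measuring a dwell time by a coupled clock is an old idea~\cite{Peres80}. The Markov chain is a Bohmian trajectory~\cite{Bohm52} for the clocks, and is related to gate-by-gate sampling~\cite{BGL22}. Other borrowed tools are credited where they appear.

\paragraph{Limitations.}
Our simulations are efficient in queries, not in computation. They do not apply to an oracle given as an explicit fault-tolerant circuit. Nor does every speedup disappear: by Theorem~\ref{thm:cost}(c), algorithms with $O(1/\Delta)$ queries survive at constant overhead. Theorem~\ref{thm:structure} uses correlated errors, and it uses the fact that a name is read one bit per query. We leave open what happens to welded trees and discrete logarithm when an entire name is returned with a single error of size $\Delta$.

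\section{Lower bounds without time reversal}

Section~\ref{sec:clocks} develops the clock method. Sections~\ref{sec:structure} and~\ref{sec:composition} use it to prove Theorems~\ref{thm:structure} and~\ref{thm:composition}. The corollaries and the converse in Theorem~\ref{thm:cost} then follow from classical lower bounds, as shown in Appendix~\ref{app:applications}.

\paragraph{Computational model.}
We use the model of~\cite{ACCGL26}, with one extra basis state $\ket0$ on which $H=H_f^\theta$ vanishes. This idle state permits controlled queries and can only help the algorithm. An algorithm has a query register $\C^{d+1}$ and an ancilla of arbitrary finite dimension. It prepares
\begin{align}
 V_q(e^{-iHt_q}\otimes I)V_{q-1}\cdots V_1(e^{-iHt_1}\otimes I)V_0\ket\psi
\end{align}
and measures it with a fixed POVM. The unitaries $V_k$ and the state $\ket\psi$ do not depend on $f$ or $\theta$. The total evolution time is $T=\sum_k|t_k|$, and the number of queries $q$ is unrestricted. An algorithm without time reversal has $t_k\ge0$ for all $k$, which we assume throughout this section. Classical algorithms are charged only for their queries.

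\subsection{Clocked processes}\label{sec:clocks}

Fix an algorithm, a finite set $J$ of clocks, and a unit vector $g\in L^2(\R)$ supported on $[0,L]$. Fix also a finite-dimensional environment with an initial state $\ket\chi$. For $y,y'\in\R^J$, we write $y'\le y$ for the coordinatewise order, and we write $e_j$ for the $j$th coordinate vector.

A \emph{clocked process} assigns three things to each query index $x$: an upward closed Borel set $A_x\subseteq\R^J$ on which $x$ is \emph{active}, a clock $\kappa(x)\in J$, and unitaries $U_{x,y}(t)$ on the environment that depend measurably on $y\in A_x$. The idle index is never active. A state of the process is a square-integrable function $\Psi$ from $\R^J$ to the joint space of the algorithm and the environment. We write $\Psi(y,x)$ for the component of $\Psi(y)$ with query register $\ket x$.

A query $S(t)$ of duration $t\ge0$ moves each component $\Psi(y,x)$ to the point
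\begin{align}
 \sigma_{x,t}(y)=\begin{cases}y+te_{\kappa(x)}&\text{if }y\in A_x,\\ y&\text{otherwise,}\end{cases}
\end{align}
and in the first case multiplies it by $U_{x,y}(t)$. The resulting $x$-component is zero outside the image of $\sigma_{x,t}$. Since $A_x$ is upward closed, $\sigma_{x,t}$ translates $A_x$ into itself and fixes its complement. Hence $S(t)$ is an isometry. The states of the process are
\begin{align}
 \Psi_0(y)=\Big(\prod_{j\in J}g(y_j)\Big)V_0\ket\psi\otimes\ket\chi,
 \qquad \Psi_k=V_kS(t_k)\Psi_{k-1},
\end{align}
and its output is obtained by applying the algorithm's POVM to $\Psi_q$.

The basic example is the following. Suppose $f$ vanishes outside $X\subseteq[d]$, and let $\kappa\colon X\to J$. The \emph{plain process} has a trivial environment. Each $x\in X$ is active everywhere, with $U_{x,y}(t)=e^{-i\pi tf(x)}$, and all other indices are never active.

\begin{lemma}[Errors as clocks]\label{lem:clock}
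Let $\rho\ge2$ be an integer and let $L=6\rho/\Delta$. There are a unit vector $g$ supported on $[0,L]$ and a distribution $\mathcal D$ on $[-\Delta,\Delta]$ with the following property. Draw $\bm\omega_j\sim\mathcal D$ independently for $j\in J$. Set $\bm\theta_x=\bm\omega_{\kappa(x)}$ for $x\in X$, and $\bm\theta_x=0$ otherwise. Then the output of the algorithm under $H_f^{\bm\theta}$ is within total variation distance $6\Delta T\,3^{-\rho}$ of the output of the plain process.
\end{lemma}

\begin{proof}
For any unit vector $g\in L^2(\R)$, let $\hat g(\omega)=(2\pi)^{-1/2}\int g(y)e^{-i\omega y}\,dy$. Let $\ket{\psi_k(\omega)}$ be the state of the algorithm just after $V_k$, when the errors are determined by $\omega\in\R^J$. The function
\begin{align}\label{eq:purify}
 \omega\longmapsto\Big(\prod_{j\in J}\hat g(\omega_j)\Big)\ket{\psi_k(\omega)}
\end{align}
purifies the average of this state over independent errors of density $|\hat g|^2$. Multiplication by $e^{-i\omega_jt}$ corresponds to translation of $y_j$ by $t$. Thus \eqref{eq:purify} is the Fourier transform of the state $\Psi_k$ of the plain process, and the plain process exactly describes errors of density $|\hat g|^2$.

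Let $g$ be the normalized $\rho$-fold convolution of the indicator of $[0,6/\Delta]$. Then $|\hat g(\omega)|^2$ is proportional to $(\sin u/u)^{2\rho}$, where $u=3\omega/\Delta$. This function of $u$ is at least $2/3$ for $|u|\le\rho^{-1/2}$, so its integral is at least $\rho^{-1/2}$. It follows that
\begin{align}\label{eq:tail}
 \int_{|\omega|>\Delta}\omega^2|\hat g(\omega)|^2\,d\omega
 \le\frac{\Delta^2\sqrt\rho}{9}\int_{|u|>3}|u|^{2-2\rho}\,du
 =\frac{6\sqrt\rho}{2\rho-3}\,\Delta^29^{-\rho}\le9\Delta^29^{-\rho}.
\end{align}

Let $\mathcal D$ be the law $|\hat g|^2$ conditioned on $[-\Delta,\Delta]$, and let $\eta$ be the mass outside this interval. Draw $\bm\omega$ from $\mathcal D^J$. Form $\bm\omega'$ by replacing each coordinate, independently with probability $\eta$, by a fresh sample of $|\hat g|^2$ conditioned on $|\omega|>\Delta$. The coordinates of $\bm\omega'$ are independent with density $|\hat g|^2$, and \eqref{eq:tail} gives
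$\E[(\bm\omega_j'-\bm\omega_j)^2\mid\bm\omega]\le36\Delta^29^{-\rho}$.
Let $\bm H$ and $\bm H'$ be the corresponding Hamiltonians. Both are diagonal, so the hybrid argument~\cite{BBBV97} yields
\begin{align}
 \E\big\lVert\ket{\psi_q(\bm\omega')}-\ket{\psi_q(\bm\omega)}\big\rVert
 \le\sum_{k=1}^qt_k\,\E\big\lVert(\bm H'-\bm H)\ket{\psi_{k-1}(\bm\omega)}\big\rVert
 \le6\Delta T\,3^{-\rho}.
\end{align}
The last step conditions on $\bm\omega$ and applies Jensen's inequality.
\end{proof}

We next associate a \emph{trajectory} with any clocked process. Draw $\bm y_0$ with density $\prod_j|g(y_j)|^2$. Given $\bm y_{k-1}=y$, draw an index $x$ with probability
\begin{align}\label{eq:transition}
 \norm{\Psi_{k-1}(y,x)}^2\big/\norm{\Psi_{k-1}(y)}^2,
\end{align}
and set $\bm y_k=\sigma_{x,t_k}(y)$. The output of the trajectory is the result of applying the POVM to the normalized vector $\Psi_q(\bm y_q)$.

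Fix $\tau\ge2L$, and call clock $j$ \emph{heavy} at $y$ if $y_j\ge\tau$. By the \emph{rules at $y$} we mean the set of indices active at $y$, together with their clocks $\kappa(x)$ and unitaries $U_{x,y}(\cdot)$.

\begin{lemma}[Classical trajectories]\label{lem:trajectory}
Every clocked process has the following properties.
\begin{enumerate}
\item[(i)] The trajectory and the process have the same output distribution.
\item[(ii)] At most $2T/\tau$ clocks become heavy along a trajectory.
\item[(iii)] The vector $\Psi_k(y)$ depends on the rules only at points $y'\le y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we show by induction that $\bm y_k$ has density $\norm{\Psi_k(y)}^2$. This holds for $k=0$. If it holds for $k-1$, then the denominator in \eqref{eq:transition} is almost surely nonzero, and the pair $(\bm y_{k-1},\bm x)$ has density $\norm{\Psi_{k-1}(y,x)}^2$. By the definition of a query, $(\bm y_k,\bm x)$ has density $\norm{(S(t_k)\Psi_{k-1})(y,x)}^2$. Summing over $x$ completes the induction, because $V_k$ is a unitary that does not act on $y$. The POVM does not act on $y$ either, which proves (i).

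For (ii), each clock starts at a reading of at most $L\le\tau/2$. No reading decreases, and their sum increases by at most $T$.

For (iii), consider $(S(t)\Psi)(y,x)$. If $y\notin A_x$, it equals $\Psi(y,x)$. Otherwise, put $y'=y-te_{\kappa(x)}\le y$. The component equals $U_{x,y'}(t)\Psi(y',x)$ if $y'\in A_x$, and zero if not. The claim follows by induction on $k$.
\end{proof}

The last ingredient uses an exponential weight in the style of Combes and Thomas~\cite{CT73}.

\begin{lemma}[Light clocks force low degree]\label{lem:degree}
Fix a clock $j$. Consider clocked processes with trivial environment, indexed by $a\in\{0,1\}^M$, which are identical except that
\begin{align}
 U_{x,y}(t)=e^{-it(\pi a_{\iota(x)}+\xi_x)}\qquad\text{whenever }\kappa(x)=j.
\end{align}
Here $\iota(x)\in[M]$ and $\xi_x\in\R$ do not depend on $a$. Denote the states of these processes by $\Psi_k^a$. For every $k$ and every integer $D\ge18\tau$, there is a vector-valued polynomial $P$ of degree at most $D$ such that
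\begin{align}
 \big\lVert\one[y_j<\tau]\Psi_k^a-P(a)\big\rVert\le(9\tau/D)^D\qquad\text{for all }a\in\{0,1\}^M.
\end{align}
\end{lemma}

\begin{proof}
The same formulas define $\Psi_k^a$ for all $a\in\C^M$. It is a finite sum of fixed vectors multiplied by exponentials of linear forms in $a$, and is therefore entire. Write $\one[y_j<\tau]\Psi_k^a=\sum_{n\ge0}P_n(a)$, where $P_n$ is a homogeneous polynomial of degree $n$.

Fix a Boolean $a$ and $\lambda\in\C$, and run the process with parameter $\lambda a$. A query of duration $t$ can enlarge a component by a factor of at most $e^{\pi|\lambda|t}$, and it does so only while increasing $y_j$ by $t$. Hence the weighted norm $\norm{e^{-\pi|\lambda|y_j}\Psi}$ never increases. It is at most $1$ initially, since $g$ is supported on $[0,\infty)$. We conclude that
\begin{align}
 \Big\lVert\sum_{n\ge0}\lambda^nP_n(a)\Big\rVert
 =\big\lVert\one[y_j<\tau]\Psi_k^{\lambda a}\big\rVert\le e^{\pi|\lambda|\tau}.
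\end{align}
For $n>D$, Cauchy's estimate on the circle $|\lambda|=n/(\pi\tau)$ gives $\norm{P_n(a)}\le(e\pi\tau/n)^n\le(9\tau/D)^n$. Take $P=\sum_{n\le D}P_n$ and sum the tail, using $9\tau/D\le1/2$.
\end{proof}

\subsection{Proof of the simulation for black-box structures}\label{sec:structure}

For this proof we need to bound the number of queries as well as their total duration. The following lemma, proved in Appendix~\ref{app:steps}, allows us to do so.

\begin{lemma}[Few queries suffice]\label{lem:steps}
Consider an algorithm without time reversal of total evolution time $T$, and let $q\ge1$ be an integer. There is a random mixture of algorithms without time reversal, each making $q$ queries of duration $T/q$, whose output is within total variation distance $32T^2/q$ of the original for every $H$ with $\norm H\le4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Set
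\begin{align}
 D=\lfloor\ell/20\rfloor,\qquad\tau=\frac{D}{9\cdot2^{12}},\qquad
 \rho=\lfloor\Delta\tau/12\rfloor,\qquad q=\lceil e^{4c\Delta\ell}\rceil.
\end{align}
For sufficiently large $C$ we have $\ell\ge120$, $\rho\ge2$, and $\rho=\Omega(\Delta\ell)$. Moreover, $L=6\rho/\Delta\le\tau/2$, and the error in Lemma~\ref{lem:degree} is $2^{-12D}\le2^{-\ell/2}$.

Apply Lemma~\ref{lem:steps}, and fix one algorithm from the resulting mixture; the simulator will draw it at random. Use one clock for each element of $\cU$. Let $X$ be the set of valid indices, and let $\kappa(x)$ be the answer of $x$. We draw the errors as in Lemma~\ref{lem:clock}, which reduces our task to simulating the plain process.

\medskip\noindent\emph{Step 1: the gated process.}
Let $K(y)$ consist of the given elements and the elements whose clocks are heavy at $y$. The \emph{gated process} agrees with the plain process, except that $x$ is active at $y$ only if all its arguments are names of elements of $K(y)$. This condition is upward closed. Denote the states of the plain and gated processes by $\Psi_k$ and $\Psi_k'$.

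For $e\in[r]$ and $a\in\{0,1\}^\ell$, let $\Pi_{e,a}$ project onto the indices whose $e$th argument is $a$. The two query isometries act identically on the component at $(y,x)$, unless some argument of $x$ names an element outside $K(y)$. The hybrid argument therefore gives
\begin{align}\label{eq:gating}
 \norm{\Psi_q-\Psi_q'}\le2\sum_{k=0}^{q-1}\sqrt{B_k},\qquad
 B_k=\sum_{e=1}^r\ \sum_{u\text{ not given}}\big\lVert\Pi_{e,\nu(u)}\one[y_u<\tau]\Psi_k'\big\rVert^2.
\end{align}

\medskip\noindent\emph{Step 2: the name of a light element cannot be guessed.}
Fix $k$, $e$, an element $u$ that is not given, and the names of all other elements. The name of $u$ is then uniform on a set $\mathcal N$ of at least $2^{\ell-1}$ unused strings.

Consider the variant of the gated process in which $u$ is removed from every $K(y)$. Its active sets and their clocks do not depend on the name $a$ of $u$. That name enters only through the phases $e^{-i\pi ta_i}$ of active queries with answer $u$, and these queries advance clock $u$. The variant is thus defined for all $a\in\{0,1\}^\ell$ and satisfies the hypothesis of Lemma~\ref{lem:degree}. Let $\phi(a)$ be its state after $k$ queries, multiplied by $\one[y_u<\tau]$.

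For $a\in\mathcal N$, the variant has the same rules as the gated process with $\nu(u)=a$ at every $y$ with $y_u<\tau$. Hence $\phi(a)=\one[y_u<\tau]\Psi_k'$ by Lemma~\ref{lem:trajectory}(iii). By Lemma~\ref{lem:degree}, $\phi(a)$ is within $2^{-\ell/2}$ of a polynomial of degree at most $D$, which we may take to be multilinear. Let $\Lambda$ project onto the span of its coefficients. Then
\begin{align}
 \tr\Lambda\le\sum_{n\le\ell/20}\binom\ell n\le2^{0.29\ell},
 \qquad\norm{\phi(a)-\Lambda\phi(a)}\le2^{-\ell/2}.
\end{align}
We now use the dimension argument of~\cite{FGGS99}. The projectors $\Pi_{e,a}$ for different $a$ are orthogonal, and $\norm{\phi(a)}\le1$. Therefore
\begin{align}
 \sum_{a\in\mathcal N}\norm{\Pi_{e,a}\Lambda\phi(a)}^2\le\sum_{a\in\mathcal N}\tr(\Lambda\Pi_{e,a}\Lambda)\le2^{0.29\ell}.
\end{align}
The average of $\norm{\Pi_{e,a}\phi(a)}^2$ over $a\in\mathcal N$ is consequently at most $4\cdot2^{-0.71\ell}+2\cdot2^{-\ell}$. Summing over $e$ and over at most $2^{0.6\ell}$ elements $u$ gives $\E_{\bm\nu}B_k\le6r\,2^{-0.11\ell}$. By \eqref{eq:gating} and Jensen's inequality,
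\begin{align}\label{eq:gated_error}
 \E_{\bm\nu}\norm{\Psi_q-\Psi_q'}\le2q\sqrt{6r}\,2^{-0.055\ell}.
\end{align}

\medskip\noindent\emph{Step 3: simulating the gated process.}
Label each clock by the name of its element, and add a clock for every unused name. The added clocks never move and factor out of the state, so they do not affect the output. The set of clocks is now $\{0,1\}^\ell$, which is known to the simulator.

The simulator follows the trajectory of the gated process. At the current point $y$, it evaluates every operation on every $r$-tuple of given or heavy names, unless it has done so already. A heavy clock must have moved, so its name was returned by an earlier evaluation. These evaluations determine the rules at every $y'\le y$, because $K(y')\subseteq K(y)$ and an index with any other argument is inactive, whether or not it is valid. By Lemma~\ref{lem:trajectory}(iii), the simulator can compute $\Psi_k'(y)$. It can therefore sample each transition \eqref{eq:transition} and the final output. By parts (i) and (ii) of that lemma, it reproduces the output of the gated process exactly, using at most $w(s+2T/\tau)^r$ evaluations.

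Combining Lemma~\ref{lem:steps}, Lemma~\ref{lem:clock}, and \eqref{eq:gated_error}, the average total variation distance is at most
\begin{align}
 32T^2/q+6\Delta T\,3^{-\rho}+2q\sqrt{6r}\,2^{-0.055\ell}.
\end{align}
For sufficiently small $c$ and $T\le e^{c\Delta\ell}$, each term is $O(\sqrt r\,e^{-2c\Delta\ell})$. The sum is then at most $e^{-c\Delta\ell}$ if $C$ is sufficiently large. Since $\tau=\Omega(\ell)$, this proves the theorem.
\end{proof}

\subsection{Proof of the composition theorem}\label{sec:composition}

\begin{proof}[Proof of Theorem~\ref{thm:composition}]
Suppose an algorithm computes $F\circ G$ in time $T$. We may assume $T\le mN$, since $\mathrm R(F)\le N$. Set
\begin{align}
 D=\lfloor m/2\rfloor-2,\qquad\tau=D/18,\qquad\rho=\lfloor\Delta\tau/12\rfloor.
\end{align}
For large $C$ we have $\rho\ge2$, $\rho=\Omega(\Delta m)$, and $L=6\rho/\Delta\le\tau/2$.

We first recall the standard dual form of threshold degree. Map each input of $G$ to the vector of its monomials of degree less than $m$. The images of $G^{-1}(0)$ and $G^{-1}(1)$ cannot be strictly separated by a hyperplane, so their convex hulls intersect. Hence there are distributions $\mu_0$ on $G^{-1}(0)$ and $\mu_1$ on $G^{-1}(1)$ such that
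\begin{align}\label{eq:moments}
 \E_{\mu_0}P=\E_{\mu_1}P\qquad\text{for every polynomial $P$ of degree at most }2D+3.
\end{align}

Given $b\in\{0,1\}^N$, draw the $j$th block of the input $\bm f$ from $\mu_{b_j}$, independently for each $j$. Use one clock per block, so that $\kappa(j,i)=j$, and draw the errors as in Lemma~\ref{lem:clock}. If $b$ is in the domain of $F$, the algorithm outputs $F(b)$ with probability at least $2/3$.

Purifying $\bm f$ turns the average of the plain processes into a single clocked process, whose states we denote by $\Psi_k$. Its environment is $\bigotimes_jL^2(\mu_{b_j})$, starting from the constant function $1$. The unitary for index $(j,i)$ is $e^{-i\pi tX_{j,i}}$, where $X_{j,i}$ is multiplication by the $i$th bit on factor $j$.

\medskip\noindent\emph{Step 1: the compressed process.}
Let $\Gamma_j$ and $\Gamma_j^+$ be the orthogonal projections of factor $j$ onto the polynomials of degree at most $D$ and $D+1$, respectively. The \emph{compressed process}, with states $\Psi_k'$, replaces $X_{j,i}$ by $X_{j,i}'=\Gamma_j^+X_{j,i}\Gamma_j^+$ at all points $y$ with $y_j<\tau$.

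If $\phi$ lies in the range of $\Gamma_j$, then $X_{j,i}\phi$ lies in the range of $\Gamma_j^+$. Since $X_{j,i}^2=X_{j,i}$, all powers of $X_{j,i}$ and $X_{j,i}'$ agree on $\phi$. Both operators lie between $0$ and $I$, so their difference has norm at most $1$. It follows that, for every $\phi$,
\begin{align}
 \big\lVert(e^{-i\pi tX_{j,i}}-e^{-i\pi tX_{j,i}'})\phi\big\rVert\le\pi t\,\norm{(I-\Gamma_j)\phi}.
\end{align}
Lemma~\ref{lem:degree}, applied for each fixed value of the other blocks, gives $\norm{(I-\Gamma_j)\one[y_j<\tau]\Psi_k}\le2^{-D}$. Distinct query indices are orthogonal, so the two query isometries satisfy
\begin{align}
 \norm{(S(t_k)-S'(t_k))\Psi_{k-1}}^2
 \le\pi^2t_k^2\sum_{j=1}^N\big\lVert(I-\Gamma_j)\one[y_j<\tau]\Psi_{k-1}\big\rVert^2
 \le\pi^2t_k^2N4^{-D}.
\end{align}
By the hybrid argument and Lemma~\ref{lem:clock}, the outputs of the algorithm and the compressed process differ in total variation by at most
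\begin{align}\label{eq:composition_error}
 6\Delta T\,3^{-\rho}+\pi T\sqrt N\,2^{-D}.
\end{align}
This is at most $1/100$ when $T\le mN$, $\Delta m\ge C\log(2N)$, and $C$ is sufficiently large.

\medskip\noindent\emph{Step 2: simulating the compressed process.}
By \eqref{eq:moments}, sending each polynomial to itself defines a unitary between the subspaces of polynomials of degree at most $D+1$ in $L^2(\mu_0)$ and $L^2(\mu_1)$. This unitary fixes the constant function. It also intertwines the operators $X_{j,i}'$, whose matrix elements are expectations of polynomials of degree at most $2D+3$.

Suppose $y_j<\tau$. Then the rules at all $y'\le y$ act on factor $j$ only through the operators $X_{j,i}'$. By Lemma~\ref{lem:trajectory}(iii), $\Psi_k'(y)$ lies in the range of $\Gamma_j^+$, and changing $b_j$ changes it only by the above unitary on the environment. Thus the transition and output probabilities at $y$ depend only on the bits $b_j$ whose clocks are heavy at $y$.

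A classical algorithm can therefore follow the trajectory, reading $b_j$ when clock $j$ becomes heavy and setting the unread bits to zero in its calculations. By Lemma~\ref{lem:trajectory}, it makes at most $2T/\tau=O(T/m)$ queries and computes $F$ with error at most $1/3+1/100$. A constant number of repetitions gives $\mathrm R(F)=O(T/m)$.

\medskip\noindent\emph{Independent Gaussian errors.}
Now let $G$ be parity on $m$ bits. Write $\bm\theta_{j,i}=\bm\omega_j+\bm\xi_{j,i}$, where $\bm\omega_j$ is the mean error in block $j$. The $\bm\omega_j$ are independent centered Gaussians of variance $\Delta^2/m$, and they are independent of $\bm\xi$. The simulator draws $\bm\xi$ itself. Including the known phases $e^{-it\xi_{j,i}}$ in both processes affects neither step above, since Lemma~\ref{lem:degree} allows for them.

It remains to replace Lemma~\ref{lem:clock}. Put $L=\tau/2$, and let $g_0$ be the square root of the Gaussian density with mean $L/2$ and variance $m/(4\Delta^2)$. Then $|\hat g_0|^2$ is exactly the density of $\bm\omega_j$. By \eqref{eq:purify}, the algorithm is described exactly by the plain process, with the added phases, started from $g_0$. The mass of $g_0^2$ outside $[0,L]$ is $\eta\le2e^{-\Delta^2L^2/(2m)}$. Replacing $g_0$ by its normalized restriction to $[0,L]$ changes the initial state, and hence the output, by at most $\sqrt{N\eta}$ in trace distance. This quantity replaces the first term of \eqref{eq:composition_error}. Since $L=\Omega(m)$, the total is again at most $1/100$ when $\Delta^2m\ge C\log(2N)$.
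\end{proof}

\section{Upper bounds with time reversal}

In this section and the next, let $z_x=(-1)^{f(x)}e^{-i\theta_x}$ be the eigenvalue of the unit-time query on $\ket x$. For the idle index we set $f(0)=0$ and $z_0=1$. With time reversal, the usual construction of a clean subroutine~\cite{BBBV97} removes the errors.

\begin{proof}[Proof of Theorem~\ref{thm:cost}(a)]
A Hadamard test of the query on $\ket x$ returns $f(x)$ with probability $\cos^2(\theta_x/2)>0.99$. Run $O(\log(2Q))$ such tests coherently, apply a sign according to their majority, and undo the tests with inverse queries. The probability of a wrong majority can be made at most $(200Q)^{-2}$ for every $x$. The procedure preserves $x$, so it implements $O_f$ with error at most $1/(100Q)$ on every input state. Summing over the $Q$ queries proves the claim.
\end{proof}

\section{Upper bounds without time reversal}

\subsection{One-sided errors}

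If unmarked inputs receive no phase, the quantum Zeno effect lets the algorithm detect a marked input while spending very little time on it. We use the circuit for interaction-free measurement~\cite{KWHZK95}, which Lin and Lin~\cite{LL16} applied to query algorithms.

\begin{proof}[Proof of Theorem~\ref{thm:cost}(b)]
Let $k\ge4$ be even, and let $Y$ be the real rotation of a control qubit by the angle $\delta=\pi/k$. Start the control in $\ket0$, and apply a controlled query followed by $Y$, a total of $k$ times. On index $x$, this applies $W^k$ to the control, where $W=Y\diag(1,z_x)$. If $f(x)=0$, then $z_x=1$ and $W^k=-I$.

If $f(x)=1$, write $z_x=e^{2i\beta}$ with $|\beta-\pi/2|\le\Delta/2$. Then $e^{-i\beta}W$ has determinant $1$ and trace $2\cos\delta\cos\beta$. Write this trace as $2\cos\gamma$ with $\gamma\in(0,\pi)$. By the Cayley--Hamilton theorem,
\begin{align}
 \bra0W^k\ket0=e^{ik\beta}(\cos k\gamma-iv\sin k\gamma)
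 =e^{ik(\beta-\gamma)}+ie^{ik\beta}(1-v)\sin k\gamma,
 \qquad v=\frac{\cos\delta\sin\beta}{\sin\gamma}.
\end{align}
The angle $\gamma$ lies between $\beta$ and $\pi/2$. Since $k$ is even, this gives $|\sin k\gamma|\le k\Delta/2$. We also have
\begin{align}
 |\beta-\gamma|\le2|\cos\beta-\cos\gamma|\le\delta^2\Delta,
 \qquad0\le1-v\le1-v^2=\frac{\sin^2\delta}{\sin^2\gamma}\le2\delta^2.
\end{align}
Hence $|\bra0W^k\ket0-1|\le2k\delta^2\Delta\le20\Delta/k$.

Thus, up to a global sign, the block of the circuit that returns the control to $\ket0$ is a contraction within $20\Delta/k$ of $O_f$. Replace each ideal query by this circuit, with a fresh control qubit. The component of the final state with all controls in $\ket0$ is within $\eta=20\Delta Q/k$ of the ideal final state. The overlap with that state is then at least $1-\eta$, so the trace distance is at most $\sqrt{2\eta}$. A suitable $k=O(1+\Delta Q)$ makes this at most $1/100$.
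\end{proof}

\subsection{Two-sided errors}

A forward-only algorithm can increase the errors, by repeating each query an odd number of times. It can then extrapolate back to zero error. This is a coherent form of zero-noise extrapolation~\cite{TBG17}. We choose the numbers of repetitions from a power series for $z/\sqrt{z^2}$, which also underlies Sherstov's robust polynomials~\cite{Sherstov13b}.

\begin{proof}[Proof of Theorem~\ref{thm:cost}(c)]
Using the principal branch, define
\begin{align}
 \zeta_x(\lambda)=z_x\big(1+\lambda(1-z_x^2)\big)^{-1/2}.
\end{align}
Let $\Phi(\lambda)$ be the final vector of the algorithm when every query is replaced by $\sum_x\zeta_x(\lambda)\ket x\bra x$. Since $\zeta_x(-1)=(-1)^{f(x)}$, the ideal final state is $\Phi(-1)$. For $|\lambda|\le25$ we have $|\lambda(1-z_x^2)|\le50\Delta\le1/2$. So $\Phi$ is analytic on a neighborhood of this disk, and on the disk $|\zeta_x(\lambda)|\le e^{50\Delta}$ and $\norm{\Phi(\lambda)}\le e^{50\Delta Q}$.

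Let $D=\lceil100\Delta Q\rceil+10$. By Cauchy's estimate, the Taylor polynomial of $\Phi$ of degree $D$ has error at most $e^{50\Delta Q}25^{-D}/24$ on $|\lambda|\le1$. Let $c_0,\dots,c_D$ be the Lagrange weights that recover the value at $-1$ of a polynomial of degree at most $D$ from its values at $0,1/D,\dots,1$. They satisfy
\begin{align}
 \sum_{n=0}^D|c_n|\le\sum_{n=0}^D\frac{(2D)^D}{n!\,(D-n)!}\le(4e)^D\le11^D.
\end{align}
Applying the interpolation identity to the Taylor polynomial gives
\begin{align}\label{eq:extrapolate}
 \Big\lVert\Phi(-1)-\sum_{n=0}^Dc_n\Phi(n/D)\Big\rVert
 \le(1+11^D)\,\frac{e^{50\Delta Q}25^{-D}}{24}\le e^{50\Delta Q}2^{-D}\le2^{-10}.
\end{align}

Now fix $\lambda\in[0,1]$. The function $u\mapsto(1+\lambda-\lambda u)^{-1/2}$ has nonnegative Taylor coefficients that sum to one. It therefore equals $\E\,u^{\bm K}$ for a random nonnegative integer $\bm K$, and $\zeta_x(\lambda)=\E\,z_x^{1+2\bm K}$. Thus $\Phi(\lambda)$ is the expected output vector of the forward-only circuit that repeats the $j$th query $1+2\bm K_j$ times, where the $\bm K_j$ are independent copies of $\bm K$. Since $\E\,(3/2)^{\bm K}\le\sqrt2$, Markov's inequality gives
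\begin{align}
 \Pr[\bm K_1+\dots+\bm K_Q>B]\le2^{Q/2}(2/3)^B\le2^{-10}11^{-D}
\end{align}
for some $B=O(Q+D)=O(Q)$.

Discard the terms of \eqref{eq:extrapolate} with $\sum_jK_j>B$. What remains is a finite linear combination of the outputs of forward-only circuits, each with at most $Q+2B$ queries. It is within $2^{-9}$ of the ideal state, and its coefficients have total absolute value at most $11^D$. We implement it as a linear combination of unitaries~\cite{CW12}. Namely, we prepare an index register with amplitudes proportional to the square roots of the absolute values of the coefficients, run the indexed circuit with the appropriate sign, undo the preparation, and measure the index register. Shorter circuits are padded with idle queries, so one attempt takes $O(Q)$ queries.

An attempt succeeds with probability at least $(1-2^{-9})^2\,121^{-D}$, and it then produces a state within $2^{-8}$ of the ideal one. After $O(121^D)$ attempts, the probability that all have failed is at most $1/200$. The total error is less than $1/100$, and the total number of queries is $O(Q)\cdot e^{O(\Delta Q)}$.
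\end{proof}

\appendix

\section{Proof that few queries suffice}\label{app:steps}

The proof applies randomized Hamiltonian simulation~\cite{Campbell19,BCSWW20} to the algorithm itself.

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
Lay the original queries end to end on $[0,T]$. For $t$ in the interval of the $k$th query, put $W_t=V_{k-1}\cdots V_0$ and $H(t)=W_t^\dagger(H\otimes I)W_t$. Up to a final unitary independent of $H$, the algorithm evolves $\ket\psi$ under $H(t)$ for time $T$.

Divide $[0,T]$ into $q$ windows of length $\delta=T/q$. In each window, independently draw a uniform time $\bm t$, and replace the evolution by $W_{\bm t}^\dagger(e^{-iH\delta}\otimes I)W_{\bm t}$. This uses one forward query of duration $\delta$. On a density matrix $\varrho$, the original evolution and the averaged replacement have the same first-order expansion, $\varrho-i\int[H(t),\varrho]\,dt$, where the integral is over the window. Integrating the equation of motion twice bounds each remainder by $(2\norm H\delta)^2/2\le32\delta^2$ in trace norm. The two outputs are therefore within trace distance $32\delta^2$. Summing over the $q$ windows gives $32T^2/q$.
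\end{proof}

\section{Proofs of the applications}\label{app:applications}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
The welded tree graph consists of two complete binary trees of depth $n$ whose leaves are joined by a random alternating cycle. Given the name of one root, the task is to find the name of the other. The oracle of~\cite{CCDFGS03} has a constant number of edge colors. For each color, it returns the neighbor along the edge of that color, or a reserved string if there is none. We take the reserved string to be $0^{2n}$ and treat it as the name of a given dummy element. This is a structure with $r=1$, $s=2$, $w=O(1)$, $\ell=2n$, and $|\cU|\le2^{n+2}\le2^{3\ell/5}$ for $n\ge10$.

By~\cite{CCDFGS03}, a classical algorithm with at most $2^{n/6}$ queries succeeds on a random, randomly named instance with probability at most $4\cdot2^{-n/6}$. Suppose a forward-only algorithm solves the problem in time $T\le e^{c\Delta n}\le e^{n/100}$. Theorem~\ref{thm:structure} gives a classical algorithm with $O(1+T)$ queries and success probability at least $2/3-e^{-2c\Delta n}$. This is a contradiction when $\Delta n$ is large.

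For discrete logarithm, take $\cU=\mathbb Z_p$ with addition and subtraction, so that $r=2$ and $|\cU|\le2^{\ell/2}$. The given elements are $1$ and a uniformly random secret, which the algorithm must output as an integer. Shoup~\cite{Shoup97} proved that a classical algorithm using $M$ group operations on randomly named elements succeeds with probability $O(M^2/p)$. Suppose a forward-only algorithm solves the problem in time $T\le p^{c\Delta}$. Then $T\le e^{c\Delta\ell}$ and $T\le p^{1/100}$. Applying Theorem~\ref{thm:structure} for each value of the given names yields $M=O(p^{1/50})$ and success probability at least $2/3-e^{-c\Delta\ell}$. This is a contradiction when $\Delta\log p$ is large.

For the upper bounds, one query for an entire name can be implemented with $\ell$ controlled queries to $O_f$. Now apply Theorem~\ref{thm:cost}(a) to the polynomial-query algorithms of~\cite{CCDFGS03,Shor97}.
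\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nand}]
The NAND tree of depth two computes $(x_1\wedge x_2)\vee(x_3\wedge x_4)$. Its threshold degree is at least $2$, since the accepted inputs $1100$ and $0011$ have the same vector sum as the rejected inputs $1010$ and $0101$. For total functions, the threshold degree of a composition is at least the product of the two threshold degrees~\cite{Sherstov13a}. The tree of depth $2j$ therefore has threshold degree at least $2^j$.

Choose the least $j$ with $2^j\ge(C/\Delta)\log(2N)$, so that $2^j=\Theta(\log N)$ for fixed $\Delta$. For large $N$, the full tree is $F\circ G$, where $G$ is the tree of depth $2j$ and $F$ is the tree on $N/4^j$ leaves. We have $\mathrm R(F)=\Omega((N/4^j)^\alpha)$ by~\cite{SW86,Santha95}. Since $2\alpha-1<1$, Theorem~\ref{thm:composition} gives
\begin{align}
 \Tfor=\Omega\big(2^j(N/4^j)^\alpha\big)=\Omega(N^\alpha/\log N).
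\end{align}
The upper bound follows from Theorem~\ref{thm:cost}(a) and the $O(\sqrt N)$-query algorithm for balanced trees~\cite{ACRSZ10}.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:cost}]
Let $N$ be the largest power of two with $(C/\Delta)\log(2N)\le Q$, where $C$ is the constant in Theorem~\ref{thm:composition}. When $\Delta Q$ is large, $N=e^{\Theta(\Delta Q)}$. Let $F$ be Forrelation on $N$ bits, which has quantum query complexity $O(1)$ and satisfies $\mathrm R(F)=\Omega(\sqrt N/\log N)$~\cite{AA18}. Let $G$ be parity on $Q$ bits. Then $F\circ G$ has quantum query complexity $O(Q)$, while Theorem~\ref{thm:composition} gives
\begin{align}
 \Tfor(F\circ G)=\Omega\big(Q\sqrt N/\log N\big)\ge Qe^{\Omega(\Delta Q)},
\end{align}
as claimed.
\end{proof}

\end{document}
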